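# A short proof and a correction of the error bounds for semi-tensor product-based one-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou and Liu stated two error bounds for recovering a sparse or approximately sparse unit signal from dithered one-bit measurements, where one $m\times n$ Gaussian matrix acts on each of $k$ blocks of the signal. We give a short, self-contained analysis that treats one coordinate at a time and handles both signal classes with one inequality. With two misprints corrected, it yields their bounds, constants and probability whenever the nonzero blocks have equal norms, which includes $k=1$. It yields them for all signals when the dither half-width is at least $\max\{1,\sqrt{\log m}\}$. Some restriction is necessary: for a fixed dither width and nonzero blocks of unequal norms, their estimator is inconsistent, so their theorem is false as stated. For these signals we prove a bound with an explicit bias term. If the flip probability is known, a blockwise rescaling of the estimator restores both bounds for every signal, with a constant depending only on the dither width.

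**Keywords:** 1-Bit compressed sensing, Semi-tensor product, Soft thresholding, Dither

## 1 Introduction

One-bit compressed sensing (1-bit CS) asks for a sparse signal given only the signs of linear measurements [1]. Plan and Vershynin [2] showed that maximizing the correlation with the observed signs over a convex set tolerates bit flips. Zhang et al. [3] penalized this correlation by the $\ell_1$-norm and found that the solution is a normalized soft thresholding. Plan et al. [4] analyzed general projection estimators, and Shen [5] gave a concise analysis of hard thresholding. For the faster rates of iterative decoders in the undithered model, see Chen and Maleki [6].

A fully random matrix is expensive to store. Xie et al. [7] reduced this cost with the semi-tensor product (STP), which lets a small matrix measure a long signal. Hou and Liu [8] combined the STP with uniform dither and the estimator of [3]. Their Theorem 1 is the subject of this paper.

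The shortest earlier arguments we know for such bounds are those of [3, 5, 8]. They import a sub-Gaussian concentration estimate, compare objective values at the estimator and at the signal, and apply Hölder's inequality. For soft thresholding, they then split the error along the support and treat the two signal classes separately. We replace these steps by a one-line moment bound and the monotonicity of a scalar function. Our contributions are as follows.

- We prove one error inequality for every unit signal (Theorem 1), using no lemma from [3] or [8]. It gives both bounds of [8] if the nonzero blocks have equal norms or the dither is wide enough.
- We show that, for a fixed dither width, those bounds fail for every other signal once $m$ is large (Proposition 1). The unrestricted statement in [8] therefore cannot be proved.
- For a known flip probability, we modify the decoder so that both bounds hold for all signals and all dither widths, with a width-dependent constant (Theorem 2).

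Several ingredients are classical. The coordinatewise shrinkage argument comes from Donoho [9], and the form of our inequality from Donoho and Johnstone [10]. Yang et al. [11] used related reasoning for generalized linear models. The mean is computed by Stein's identity [12], and its dependence on the signal norm is noted in [4]. Lemma 1 is a variant of the usual symmetrization argument. Recovering a norm by inverting a known scalar response appears in Knudson et al. [13].

Section 2 fixes notation, and Sect. 3 states the problem. Section 4 contains the proofs, Sect. 5 gives two examples, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $h_+=\max\{h,0\}$. The variable $g$ is standard normal, with distribution function $\Phi$. The soft-thresholding map
$$S_\gamma(h)=\operatorname{sign}(h)\,(|h|-\gamma)_+$$
is odd and nondecreasing, and it acts on vectors entrywise. The $l$-th *block* of a vector $\boldsymbol x$ whose length is a multiple of $k$ is
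$$\boldsymbol x^{(l)}=(x_l,x_{k+l},x_{2k+l},\dots)^T,\qquad l\in[k].$$

### 2.2 Semi-tensor product and a moment bound

For $A\in\mathbb R^{m\times n}$ and $\boldsymbol x\in\mathbb R^{nk}$, the STP is $A\ltimes\boldsymbol x=(A\otimes I_k)\boldsymbol x$. Equivalently, $(A\ltimes\boldsymbol x)^{(l)}=A\boldsymbol x^{(l)}$ for each $l$.

**Lemma 1** *If $|X|$ has the same distribution as $|g|$, then $\mathbb E e^{h(X-\mathbb EX)}\le e^{h^2}$ for all real $h$.*

**Proof** Jensen's inequality, the arithmetic–geometric mean inequality and the evenness of $\cosh$ give
$$\mathbb Ee^{h(X-\mathbb EX)}\le \mathbb Ee^{hX}\,\mathbb Ee^{-hX}\le(\mathbb E\cosh hX)^2=(\mathbb E\cosh hg)^2=e^{h^2}.\qquad\square$$

## 3 Problem description

Fix a unit vector $\boldsymbol x\in\mathbb R^{nk}$ and constants $u>0$ and $p\in(1/2,1]$. We observe
$$\boldsymbol y=\boldsymbol\xi\odot\operatorname{sign}(A\ltimes\boldsymbol x+\boldsymbol\tau)\in\{-1,1\}^{mk},\tag{1}$$
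where $\odot$ is the entrywise product. The matrix $A$ has standard normal entries and rows $\boldsymbol a_1,\dots,\boldsymbol a_m$. The dithers $\tau_i$ are uniform on $(-u,u)$, and the signs $\xi_i$ equal $1$ with probability $p$. All these variables are independent.

Define the *gain*
$$\Lambda(r)=\frac{2p-1}{u}\,\mathbb P(r|g|\le u),\qquad \lambda=\Lambda(1)=(2p-1)\frac{2\Phi(u)-1}{u}.\tag{2}$$
The function $\Lambda$ is strictly decreasing on $[0,\infty)$, and $\lambda$ is the constant in [8, Eq. (13)]. Let $\boldsymbol w$ be the signal with each block multiplied by its own gain:
$$\boldsymbol w^{(l)}=\Lambda(r_l)\,\boldsymbol x^{(l)},\qquad r_l=\|\boldsymbol x^{(l)}\|_2\le1.\tag{3}$$
For a constant $c$, set
$$\gamma=c\sqrt{\frac{t+\log n}{m}}.\tag{4}$$

Theorem 1 of [8] asserts that, for a suitable $c$, the estimator $\hat{\boldsymbol x}$ of Sect. 4.1 satisfies the following with probability at least $1-ke^{1-t}$:
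$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le\frac{3\gamma\sqrt s}{\lambda}\qquad\text{if }\|\boldsymbol x\|_0\le s,\tag{5}$$
$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le\sqrt{\frac{3\gamma\sqrt s}{\lambda}}\qquad\text{if }\|\boldsymbol x\|_1\le\sqrt s.\tag{6}$$
The assertion is empty for $t\le1$, so we assume $t\ge1$ throughout.

We have corrected two misprints, in each case following the proof in [8]. Its Eq. (8) prints the $\ell_1$-radius as $s$, whereas the proof uses $\sqrt s$ (see Example 2). Its Eq. (21) omits the factor $1/m$ needed to solve its program (20).

## 4 Main results

### 4.1 The recovery model

Put $\boldsymbol v=\frac1m(A^T\otimes I_k)\boldsymbol y$, so that $\boldsymbol v^{(l)}=\frac1m\sum_{i=1}^m y^{(l)}_i\boldsymbol a_i$. The estimator is
$$\hat{\boldsymbol x}=\frac{\boldsymbol z}{\|\boldsymbol z\|_2},\qquad \boldsymbol z=S_\gamma(\boldsymbol v),\tag{7}$$
with $\hat{\boldsymbol x}=\boldsymbol 0$ if $\boldsymbol z=\boldsymbol 0$.

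As found in [3], it maximizes $\langle\boldsymbol v,\boldsymbol b\rangle-\gamma\|\boldsymbol b\|_1$ over $\|\boldsymbol b\|_2\le1$, which is the program of [8]. Indeed, $\|\boldsymbol v-\boldsymbol z\|_\infty\le\gamma$ gives
$$\langle\boldsymbol v,\boldsymbol b\rangle-\gamma\|\boldsymbol b\|_1\le\langle\boldsymbol z,\boldsymbol b\rangle\le\|\boldsymbol z\|_2,$$
with equality throughout at $\boldsymbol b=\hat{\boldsymbol x}$. Our proofs use only formula (7).

### 4.2 Theoretical guarantee

We first locate $\boldsymbol v$.

**Lemma 2** *Under model (1), $\mathbb E\boldsymbol v=\boldsymbol w$. If $c\ge4$ in (4), then with probability at least $1-ke^{1-t}$,*
$$\|\boldsymbol v-\boldsymbol w\|_\infty\le\gamma/2.\tag{8}$$

**Proof** Averaging over the dither and the flip gives $\mathbb E[y_i^{(l)}\mid\boldsymbol a_i]=\theta(\langle\boldsymbol a_i,\boldsymbol x^{(l)}\rangle)$, where
$$\theta(h)=(2p-1)\max\{-1,\min\{1,h/u\}\}.$$
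This function is Lipschitz, so Gaussian integration by parts yields
$$\mathbb E[y_i^{(l)}\boldsymbol a_i]=\mathbb E[\theta'(\langle\boldsymbol a_i,\boldsymbol x^{(l)}\rangle)]\,\boldsymbol x^{(l)}=\Lambda(r_l)\,\boldsymbol x^{(l)}.$$
Each $v_j$ is an average of $m$ independent variables, each a standard normal entry of $A$ multiplied by a sign. Lemma 1 and Markov's inequality, with $h=\gamma/4$, give
$$\mathbb P\big(\pm(v_j-w_j)>\gamma/2\big)\le e^{m(h^2-h\gamma/2)}=e^{-m\gamma^2/16}\le e^{-t}/n.$$
These $2nk$ events have total probability at most $2ke^{-t}\le ke^{1-t}$. $\square$

Let $\mu=\Lambda(\max_l r_l)\ge\lambda$ be the smallest gain of a block. The deterministic vector
$$\boldsymbol d=S_{\gamma/2}(\boldsymbol w-\mu\boldsymbol x)$$
records the distortion from unequal gains in excess of the noise level.

**Theorem 1** *Assume model (1), and let $c\ge4$ in (4). With probability at least $1-ke^{1-t}$,*
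$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2\le2\sum_{j=1}^{nk}\min\Big\{x_j^2,\Big(\frac{3\gamma}{2\lambda}\Big)^2\Big\}+\frac{2\|\boldsymbol d\|_2^2}{\lambda^2}.\tag{9}$$
*If $\boldsymbol d=\boldsymbol 0$, then (9) implies (5) and (6). Moreover, $\boldsymbol d=\boldsymbol 0$ in each of the following cases:*

*(a) the nonzero blocks of $\boldsymbol x$ have equal norms, as they do when $k=1$;*

*(b) $u\ge\max\{1,\sqrt{\log m}\}$.*

**Proof** Assume (8) and fix $j$. Since $S_\gamma$ is odd, we may suppose $x_j\ge0$. Then $d_j\ge0$ and $\mu x_j\le w_j\le\mu x_j+d_j+\gamma/2$, so
$$\mu x_j-\gamma/2\le v_j\le\mu x_j+d_j+\gamma.$$
Applying the nondecreasing map $S_\gamma$ gives
$$(\mu x_j-3\gamma/2)_+\le z_j\le\mu x_j+d_j.\tag{10}$$
Thus, for either sign of $x_j$,
$$z_jx_j\ge0,\qquad (z_j-\mu x_j)^2\le\min\{\mu^2x_j^2,(3\gamma/2)^2\}+d_j^2.\tag{11}$$

If $\boldsymbol z\ne\boldsymbol 0$, then $\rho=\langle\hat{\boldsymbol x},\boldsymbol x\rangle$ lies in $[0,1]$, and $1-\rho^2$ is the squared distance from $\boldsymbol x$ to the line spanned by $\boldsymbol z$. Hence
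$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2=2(1-\rho)\le2(1-\rho^2)\le2\|\boldsymbol z/\mu-\boldsymbol x\|_2^2.$$
If $\boldsymbol z=\boldsymbol 0$, the outer inequality reads $1\le2$. Summing (11) and using $\mu\ge\lambda$ proves (9).

With $\varepsilon=3\gamma/(2\lambda)$, the sum in (9) is at most $\varepsilon^2\|\boldsymbol x\|_0$ and at most $\varepsilon\|\boldsymbol x\|_1$. When $\boldsymbol d=\boldsymbol 0$, these two estimates give (5) and (6).

In case (a), $\boldsymbol w=\mu\boldsymbol x$. In case (b),
$$\|\boldsymbol w-\mu\boldsymbol x\|_\infty\le\Lambda(0)-\Lambda(1)\le\mathbb P(|g|>u)\le2e^{-u^2/2}\le\frac2{\sqrt m}\le\frac\gamma2.$$
In both cases $\boldsymbol d=\boldsymbol 0$. $\square$

**Remark 1** The proof makes the unspecified constant of [8] explicit, $c=4$, and improves the factor $3$ in (5) to $3/\sqrt2$. For fixed $t$, $p$ and $u$, the bounds (5) and (6) have orders $(s\log n/m)^{1/2}$ and $(s\log n/m)^{1/4}$. In case (b), $\lambda$ has order $(2p-1)/u$, so the wide dither costs a power of $\log m$.

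**Remark 2** For $k=1$, the proof also covers the general model of [3]. There the pairs $(\boldsymbol a_i,y_i)$ are i.i.d., $y_i=\pm1$, $\mathbb E[y_i\mid\boldsymbol a_i]=\theta(\langle\boldsymbol a_i,\boldsymbol x\rangle)$ and $\lambda=\mathbb E[g\theta(g)]>0$. Splitting $\boldsymbol a_i$ into its independent components along and orthogonal to $\boldsymbol x$ gives $\mathbb E\boldsymbol v=\lambda\boldsymbol x$. The rest is unchanged, with $\mu=\lambda$ and $\boldsymbol d=\boldsymbol 0$.

### 4.3 Discussion on dither technique

Lemma 4 of [8] centers $\boldsymbol v$ at $\lambda\boldsymbol x$ by applying to each block a result that requires a unit vector. The blocks are generally shorter, and the true center is $\boldsymbol w$. This affects the conclusion as well as the proof.

**Proposition 1** *Fix $n,k,u,p,t$ and $c>0$, and suppose that two nonzero blocks of $\boldsymbol x$ have different norms. As $m\to\infty$,*
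$$\hat{\boldsymbol x}\to\boldsymbol w/\|\boldsymbol w\|_2\ne\boldsymbol x\quad\text{in probability}.$$
*Consequently, the probability of either inequality (5) or (6) tends to zero.*

**Proof** The law of large numbers gives $\boldsymbol v\to\boldsymbol w$. Also $\|\boldsymbol z-\boldsymbol v\|_\infty\le\gamma\to0$, so $\boldsymbol z\to\boldsymbol w\ne\boldsymbol 0$. Since $\Lambda$ is strictly decreasing, the two blocks have different gains, and $\boldsymbol w$ is not a multiple of $\boldsymbol x$. The error therefore has a positive limit, while both bounds tend to zero. $\square$

For $t>1+\log k$, this contradicts the probability claimed in [8]. Thus, for fixed $u$, case (a) of Theorem 1 contains *exactly* the signals for which that guarantee holds for all $m$ and $t$. Case (b) is a deterministic counterpart of the wide dither recommended in [8, Sect. 4.3]. We do not treat the matrix-dependent width suggested there.

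The bias can also be removed at the decoder, for any $u$. Put
$$\psi(r)=r\Lambda(r),\qquad \nu=\frac{2p-1}{u}\,\mathbb E\big[g^2\mathbf 1_{\{|g|\le u\}}\big]\in(0,\Lambda(0)].$$
Differentiating (2) gives
$$\psi'(r)=\frac{2p-1}{u}\,\mathbb E\big[g^2\mathbf 1_{\{r|g|\le u\}}\big]\ge\nu\qquad(0<r\le1).\tag{12}$$
Hence $F(\boldsymbol b)=\Lambda(\|\boldsymbol b\|_2)\boldsymbol b$ maps the unit ball of $\mathbb R^n$ bijectively onto the ball of radius $\lambda$. Inverting $F$ only requires solving a scalar equation, which involves $p$ and $u$.

Let $\gamma_0=4\sqrt{(t+\log n)/m}$ and $\tilde{\boldsymbol z}=S_{\gamma_0}(\boldsymbol v)$. Define $\tilde{\boldsymbol x}^{(l)}=F^{-1}(\tilde{\boldsymbol z}^{(l)})$ if $\|\tilde{\boldsymbol z}^{(l)}\|_2\le\lambda$, and $\tilde{\boldsymbol x}^{(l)}=\boldsymbol 0$ otherwise.

**Theorem 2** *Assume model (1), with any $k$, any $u>0$ and any unit signal. With probability at least $1-ke^{1-t}$, the estimator $\tilde{\boldsymbol x}$ satisfies (5) and (6) in place of $\hat{\boldsymbol x}$, where $\gamma$ is given by (4) with*
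$$c=\frac{2\lambda\Lambda(0)}{\nu^2}=\frac{2\,\mathbb P(|g|\le u)}{\big(\mathbb E[g^2\mathbf 1_{\{|g|\le u\}}]\big)^2}.$$

**Proof** Let $\boldsymbol b,\boldsymbol b'$ have norms $r,r'\le1$ and angle $\omega$. By (12), $|\psi(r)-\psi(r')|\ge\nu|r-r'|$, and in particular $\psi(r)\ge\nu r$. Therefore
$$\|F(\boldsymbol b)-F(\boldsymbol b')\|_2^2=(\psi(r)-\psi(r'))^2+2\psi(r)\psi(r')(1-\cos\omega)\ge\nu^2\|\boldsymbol b-\boldsymbol b'\|_2^2.$$

By Lemma 2, $\|\boldsymbol v-\boldsymbol w\|_\infty\le\gamma_0/2$ with the stated probability. On this event, monotonicity of $S_{\gamma_0}$ shows, as in (10), that $\tilde z_j$ lies between $0$ and $w_j$ and within $3\gamma_0/2$ of $w_j$. So $\|\tilde{\boldsymbol z}^{(l)}\|_2\le\psi(r_l)\le\lambda$ for every $l$. Since $\boldsymbol w^{(l)}=F(\boldsymbol x^{(l)})$ and $|w_j|\le\Lambda(0)|x_j|$,
$$\|\tilde{\boldsymbol x}-\boldsymbol x\|_2^2\le\frac{\|\tilde{\boldsymbol z}-\boldsymbol w\|_2^2}{\nu^2}\le\frac1{\nu^2}\sum_j\min\{\Lambda(0)^2x_j^2,(3\gamma_0/2)^2\}.$$
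The right side is at most $(3\gamma_0/(2\nu))^2\|\boldsymbol x\|_0$ and at most $3\gamma_0\Lambda(0)\|\boldsymbol x\|_1/(2\nu^2)$. The choice of $c$ gives
$$\frac{3\gamma_0}{2\nu}\le\frac{3\gamma_0\Lambda(0)}{2\nu^2}=\frac{3\gamma}{\lambda},$$
and both bounds follow. $\square$

## 5 Examples

**Example 1** Take $u=1$, as in [8, Remark 2], together with $p=1$, $k=s=2$ and $\boldsymbol x=(3/5,4/5,0,\dots,0)^T$. This signal belongs to both classes. Its two gains are $2\Phi(5/3)-1\approx0.904$ and $2\Phi(5/4)-1\approx0.789$. By Proposition 1, $\hat{\boldsymbol x}$ converges to approximately $(0.652,0.758,0,\dots,0)^T$, with a limiting error of about $0.067$. In contrast, $\tilde{\boldsymbol x}$ satisfies (5) and (6) with $c<35$.

**Example 2** The radius $\sqrt s$ in (6) cannot be replaced by $s$, even for $k=1$. Take $t=3$, a fixed $c\ge4$, $n=s^2$ and $x_j=1/s$ for all $j$, so that $\|\boldsymbol x\|_1=s$. Choose $m$ with $2\lambda/s\le\gamma\le4\lambda/s$. On the event (8), which has probability above $1/2$, every $|v_j|$ is at most $\gamma$. Then $\hat{\boldsymbol x}=\boldsymbol 0$ and the error is $1$. The right side of (6) is at most $(12/\sqrt s)^{1/2}$, which is below $1$ for $s>144$.

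## 6 Conclusion

A one-line moment bound and the monotonicity of soft thresholding give both error bounds of Hou and Liu when the nonzero blocks have equal norms or $u\ge\max\{1,\sqrt{\log m}\}$. For a fixed dither width and any other signal, their estimator has a bias that more measurements do not remove. When the flip probability is known, inverting the gain of each block restores both bounds, with a constant depending only on the dither width. We have not addressed this correction for an unknown flip probability.
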